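# THE STABILITY LIMIT OF APPROXIMATE VALUE ITERATION AND THE $L_p$-NORM THAT ATTAINS IT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L_p$ analysis of Approximate Value Iteration (AVI) involves two parameters: the exponent $p$ of the regression, and a bound $C$ on the concentration coefficient of the transition probabilities. It holds for every $p$ and assumes that the regression errors stay bounded. We ask which $p$ should be chosen for a given $C$, and whether any other way of processing the Bellman backups would do better.

Suppose only that the optimal value function lies in a linear space $\mathcal F$ containing the constants. For $C\ge 8$, we show that regression with $p=C/4$ makes the loss of AVI decrease geometrically whenever the discount factor satisfies $\gamma<C/(2C-4)$. Every other exponent in $(1,\infty)$ can diverge below this value.

Above this value, no deterministic scheme that backs up members of $\mathcal F$ can guarantee a small loss in fewer than $\Omega(\dim\mathcal F)$ iterations, even with exact backups, unlimited memory and unlimited computation. We determine this critical discount factor for every $C\ge2$ and for backups of any depth. The main tool is a componentwise bound on best approximations in $L_p$-norm.

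**Key words.** Markov Decision Processes, Dynamic programming, Function approximation, Concentration coefficient, Stability, Oracle complexity

**AMS subject classifications.** 90C40, 90C39, 41A50, 68Q17.

## 1. Introduction

We consider a Markov Decision Process (MDP) with discount factor $\gamma$, Bellman operator $\mathcal T$ and optimal value function $V^*$. **Approximate Value Iteration** (AVI) keeps its estimates of $V^*$ in a function space $\mathcal F$ by means of the recursion

$$V_{n+1}=\mathcal A\,\mathcal T^mV_n, \tag{1.1}$$

where $\mathcal A$ is an *approximation operator* with values in $\mathcal F$. The usual algorithm has *depth* $m=1$. The standard choice for $\mathcal A$ is the best fit $\Pi_p$ in an $L_p$-norm weighted by a distribution $\mu$.

Munos [9] proved, for $m=1$, that if all regression errors are at most $\varepsilon$ in this norm, then the asymptotic loss of the greedy policies is at most $2\gamma(1-\gamma)^{-2}C(\mu)^{1/p}\varepsilon$. Here $C(\mu)$ is the *concentration coefficient* introduced in [8], that is, the largest density of a transition probability with respect to (w.r.t.) $\mu$. The hypothesis on the errors can be secured by assuming that $\mathcal F$ is nearly closed under $\mathcal T$ [10]. It does not follow from $V^*\in\mathcal F$, since least squares AVI may diverge in that case [16]. Whether the errors stay bounded depends on $\mathcal A$, and in particular on $p$.

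This suggests a question. *Knowing that $C(\mu)\le C$, which exponent makes AVI most stable, and how does it compare with everything else one could do with the backed-up values?*

The answer is given by the constant

$$K^*(C):=\begin{cases}1+(3-2\sqrt2)\,(C/2-1), & 2\le C\le 4+2\sqrt2,\\[2pt] 2-4/C, & C\ge 4+2\sqrt2.\end{cases} \tag{1.2}$$

Assume that $V^*\in\mathcal F$. If $\gamma^mK^*(C)<1$, a suitable operator $\mathcal A$ makes the loss decrease like $(\gamma^mK^*(C))^n$, in every dimension. For $C\ge8$ this operator is **ordinary $L_p$ regression with $p=C/4$**.

If $\gamma^mK^*(C)>1$, every operator has, on some MDP, a fixed point whose greedy policy is suboptimal. Moreover, every deterministic rule for choosing $V_{n+1}\in\mathcal F$ from all past backups needs, in the worst case, a number of iterations at least proportional to $\dim\mathcal F$. This covers step sizes, momentum, anchoring, regularization, and adaptive changes of the loss or of the weights.

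Earlier stability results concern particular operators. Averagers are stable for every $\gamma$ [4], but they need not reproduce the members of $\mathcal F$. Max-norm fits were proposed in [5], and the expansion of the supremum norm by $L_1$, $L_2$ and $L_\infty$ fits is examined in [15]. For least squares on a given instance, stability is governed by a spectral radius in policy evaluation [12], and it follows from a joint spectral radius condition in control [7]. It can be restored by reweighting in policy evaluation [17], or by sufficient lookahead [19].

The conditions known to us that hold for every $\mathcal F$ are $\gamma<1/2$ for max-norm fits, by the triangle inequality, and low distribution shift for least squares [18, 12], which here amounts to $\gamma^2C<1$. Linear programming [3] and the tournament of Xie and Jiang [20] work for every $\gamma$ without closedness of $\mathcal F$. They do not contradict our lower bound, since the former uses the model and the latter compares all members of a finite class. We know of no earlier determination of the threshold over all schemes, nor of a best exponent.

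Section 2 reduces stability to one inequality on $\mathcal A$. Section 3 proves the componentwise bound for $\Pi_p$, and Section 4 derives the performance bounds. The main result is Theorem 5.2, in Section 5. Section 6 treats the other exponents and gives numerical values.

**Preliminaries.** The state space $X$ has $N$ elements and the action space is finite. We write $P(x,a,y)$ for the transition probabilities and $r(x,a)$ for the expected rewards, and we take $0<\gamma<1$. A policy $\pi$ has transition matrix $P^\pi$, operator $\mathcal T^\pi V=r^\pi+\gamma P^\pi V$ and value function $V^\pi$. We have $\mathcal TV=\max_\pi\mathcal T^\pi V$, and $\pi$ is *greedy* w.r.t. $V$ if $\mathcal T^\pi V=\mathcal TV$. We write $\pi^*$ for an optimal policy and $\pi_n$ for any policy greedy w.r.t. $V_n$.

Measures are row vectors, so that $\nu z=\sum_x\nu(x)z(x)$. Real numbers are identified with constant vectors, and $s_+=\max(s,0)$. The distribution $\mu$ is strictly positive, $\|z\|_{p,\mu}=(\mu|z|^p)^{1/p}$, and

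$$C(\mu):=\max_{x,a,y}\frac{P(x,a,y)}{\mu(y)}.$$

Throughout, $C\ge2$ is an upper bound on $C(\mu)$, and $c:=C/2$. The space $\mathcal F$ is a linear subspace of $\mathbb R^N$ **containing the constants**. For $1<p<\infty$, $\Pi_py$ is the unique minimizer of $\|g-y\|_{p,\mu}$ over $g\in\mathcal F$. With $J(s):=|s|^{p-1}\operatorname{sgn}s$, it is characterized within $\mathcal F$ by

$$\mu\big[g\,J(\Pi_py-y)\big]=0\quad\text{for all }g\in\mathcal F. \tag{1.3}$$

## 2. Reduction to an expansion constant

An error in $V$ affects the next backup only through its averages under the transition probabilities. We therefore use the norm

$$\|z\|_{(c)}:=\max\{\nu|z| : \nu\text{ a probability measure},\ \nu\le c\mu\},$$

which is a conditional value-at-risk of $|z|$ [13], and the seminorm $[z]:=\min_{\beta\in\mathbb R}\|z-\beta\|_{(c)}$. The norm is monotone in $|z|$ and is at most $\|z\|_\infty$. From Jensen's inequality and from $|z|\le\theta+(|z|-\theta)_+$, we have

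$$\|z\|_{(c)}\le c^{1/p}\|z\|_{p,\mu},\qquad \|z\|_{(c)}\le\theta+c\,\mu\big[(|z|-\theta)_+\big]\quad(\theta\in\mathbb R). \tag{2.1}$$

LEMMA 2.1. *Let $V\in\mathbb R^N$ and let $\pi$ be greedy w.r.t. $V$. There is a constant $\beta$ such that*

$$\|\mathcal T^mV-V^*-\beta\|_\infty\le\gamma^m[V-V^*]. \tag{2.2}$$

*Moreover,*

$$\|V^*-V^\pi\|_\infty\le\frac{2\gamma}{1-\gamma}[V-V^*]. \tag{2.3}$$

*Proof of Lemma 2.1.* Let $z=V-V^*$, and let $\nu,\nu'\le C\mu$ be probability measures. The measure $|\nu-\nu'|/2$ is at most $c\mu$ and has mass at most $1\le c$. It is therefore dominated by a probability measure that is at most $c\mu$. Since $\nu-\nu'$ vanishes on constants, we obtain $(\nu-\nu')z\le2[z]$.

Now $\gamma P^{\pi^*}z\le\mathcal TV-V^*\le\gamma P^\pi z$, so any two components of $\mathcal TV-V^*$ differ by at most $2\gamma[z]$. This gives (2.2) for $m=1$. The general case follows because $\mathcal T$ is a $\gamma$-contraction and $\mathcal T(V^*+\beta)=V^*+\gamma\beta$.

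Since $\mathcal T^\pi V\ge\mathcal T^{\pi^*}V$, we have $0\le V^*-\mathcal T^\pi V^*\le\gamma(P^\pi-P^{\pi^*})z\le2\gamma[z]$. Multiplying by $(I-\gamma P^\pi)^{-1}$ gives (2.3). □

We say that $\mathcal A:\mathbb R^N\to\mathcal F$ has **expansion constant** $K$ if

$$\|\mathcal Ay-g\|_{(c)}\le K\|y-g\|_\infty\quad\text{for all }y\in\mathbb R^N,\ g\in\mathcal F. \tag{2.4}$$

Suppose that $V^*\in\mathcal F$. Taking $g=V^*+\beta$ in (2.4) shows that the iterates (1.1) satisfy $[V_{n+1}-V^*]\le\gamma^mK[V_n-V^*]$. Hence

$$\|V^*-V^{\pi_n}\|_\infty\le\frac{2\gamma}{1-\gamma}\,(\gamma^mK)^n\,\|V_0-V^*\|_\infty. \tag{2.5}$$

The usual arguments give $K=2$ for max-norm fits and $K=\sqrt c$ for least squares. The next two sections bring this down to $K^*(C)$.

## 3. A componentwise bound for $L_p$ regression

LEMMA 3.1. *Let $p\ge2$, $y\in\mathbb R^N$ and $g\in\mathcal F$. There is a vector $R\ge0$ such that*

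$$|\Pi_py-g|\le\Big(1-\frac1p\Big)|y-g|+R,\qquad \|R\|_{p,\mu}^p\le\frac1{2p}\,\|y-g\|_{p,\mu}^p. \tag{3.1}$$

For $p=2$ this follows from the familiar identity $\|\Pi_2f-f/2\|_{2,\mu}=\|f\|_{2,\mu}/2$. For larger $p$, the identity is replaced by a scalar inequality. We write $t:=1-1/p$.

LEMMA 3.2. *For $p\ge2$ and $s\ge0$,*

$$H(s):=sJ(s-1)+\frac{t^{p-1}}p\ \ge\ 2t^{p-1}(s-t)_+^p.$$

*Proof of Lemma 3.2.* For $p=2$ we have $H(s)=(s-1/2)^2$, so assume $p>2$. Since $H'(s)=|s-1|^{p-2}(ps-1)$ and $H(1/p)=0$, the function $H$ is nonnegative. This settles the case $s\le t$.

For $s\ge t$ let $G(s):=H(s)-2t^{p-1}(s-t)^p$. For $s>t$,

$$G'(s)=p(s-t)^{p-1}\big[\psi(s)-2t^{p-1}\big],\qquad \psi(s):=\frac{|s-1|^{p-2}(s-1/p)}{(s-t)^{p-1}}.$$

If also $s\ne1$, then

$$\frac{\psi'(s)}{\psi(s)}=\frac{p-2}{s-1}+\frac1{s-1/p}-\frac{p-1}{s-t}=\frac{(p-2)\,t/p}{(s-1)(s-1/p)(s-t)}.$$

Thus $\psi$ decreases on $(t,1)$ and increases on $(1,\infty)$. We have $\psi(1+t)=2t^{p-1}$ and $G(1+t)=0$, so $G\ge0$ on $[1,\infty)$. On $(t,1)$ the derivative $G'$ can change sign only from positive to negative. There we have $G\ge\min\{G(t),G(1)\}\ge0$. □

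*Proof of Lemma 3.1.* Let $z=\Pi_py-g$, $f=y-g$ and $R=(|z|-t|f|)_+$. Since $J$ is odd and increasing, $zJ(z-f)\ge|z|J(|z|-|f|)$. Apply Lemma 3.2 with $s=|z|/|f|$ and multiply by $|f|^p$. We obtain, componentwise,

$$zJ(z-f)+\frac{t^{p-1}}p|f|^p\ge2t^{p-1}R^p,$$

which also holds where $f=0$ by continuity. Now average w.r.t. $\mu$. The first term vanishes by (1.3), because $z\in\mathcal F$. □

## 4. Performance bounds

**4.1. AVI with $L_p$ regression.** The next result does not require $V^*\in\mathcal F$, and it allows the regression to be solved inexactly.

THEOREM 4.1. *Let $p\ge2$, and define*

$$K_p:=1-\frac1p+\Big(\frac C{4p}\Big)^{1/p},\qquad d:=\min_{g\in\mathcal F}\|V^*-g\|_{p,\mu}.$$

*Then $\Pi_p$ has expansion constant $K_p$. If $\lambda:=\gamma^mK_p<1$ and $\|V_{n+1}-\Pi_p\mathcal T^mV_n\|_{p,\mu}\le\eta$ for all $n$, then*

$$\|V^*-V^{\pi_n}\|_\infty\le\frac{2\gamma}{1-\gamma}\Big[\lambda^n\|V_0-V^*\|_\infty+\frac{(C/2)^{1/p}(3d+\eta)}{1-\lambda}\Big]. \tag{4.1}$$

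*For $C\ge8$ and $p=C/4$, we have $K_p=K^*(C)$ and $(C/2)^{1/p}\le2$.*

The only approximation error in (4.1) is that of the single function $V^*$. Nothing is assumed about the distance from $\mathcal T^mV_n$ to $\mathcal F$.

*Proof of Theorem 4.1.* By (3.1) and (2.1),

$$\|\Pi_py-g\|_{(c)}\le t\,\|y-g\|_{(c)}+\Big(\frac c{2p}\Big)^{1/p}\|y-g\|_{p,\mu}, \tag{4.2}$$

which gives the expansion constant.

Let $g^*\in\mathcal F$ attain $d$, and let $e_n=[V_n-V^*]$ and $y=\mathcal T^mV_n$. By (2.2), there is a constant $\beta$ with $|y-(g^*+\beta)|\le\gamma^me_n+|V^*-g^*|$. Applying (4.2) with $g=g^*+\beta$ yields

$$\|\Pi_py-g^*-\beta\|_{(c)}\le\lambda e_n+2c^{1/p}d.$$

Replacing $g^*$ by $V^*$ and $\Pi_py$ by $V_{n+1}$ costs at most $c^{1/p}(d+\eta)$. Hence $e_{n+1}\le\lambda e_n+c^{1/p}(3d+\eta)$, and (4.1) follows from (2.3).

Finally, for $p=C/4\ge2$ we have $K_p=2-4/C$ and $c^{1/p}=(2p)^{1/p}\le2$. □

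**4.2. Small concentration coefficients.** For $C<8$ the exponent $C/4$ is outside the range of Lemma 3.1. In this case we reach $K^*(C)$ by a minimax argument.

THEOREM 4.2. *Let $2\le C\le8$. For every $X$, $\mu$ and $\mathcal F$, there is an operator $\mathcal A:\mathbb R^N\to\mathcal F$ with expansion constant $K^*(C)$.*

The proof relies on a second scalar inequality. Let $b_0:=3-2\sqrt2$ and $\zeta:=(1+\sqrt2)/4$. These numbers satisfy

$$b_0+\frac1{b_0}=6,\qquad \zeta=\frac1{2(1-b_0)}=\frac{1/b_0-1}8<1.$$

LEMMA 4.3. *Let $M>0$ and $S\in[-1,1]$ be random variables on a finite probability space, with $\mathbb E[1/M]=1$. Write $\bar M=\mathbb EM\ge1$, $u=\mathbb ES$ and $\xi=\zeta(1-1/\bar M)$. For $0\le b\le b_0\bar M$,*

$$\Phi:=\mathbb E\big(|SM-u|-M+b\big)_+\le\max\Big\{b,\ \frac{(1+b)^2}{8(1-\xi)}\Big\}.$$

*If in addition $b\ge1$, then $\Phi\le b$.*

*Proof of Lemma 4.3.* The quantity $\Phi$ is a convex and even function of the vector of values of $S$. We may therefore assume that $S\in\{-1,1\}$ and $u\ge0$. The event $S=-1$ has probability $(1-u)/2$, and on it the integrand equals $u+b$. On the event $S=1$ the integrand equals $\max\{0,\ b-u,\ b+u-2M\}$.

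Suppose that $u\le b$, which is always the case if $b\ge1$. The last maximum is then $b-u+(2u-2M)_+\le b-u+u^2/(2M)$. Hence $\Phi\le b-u^2+u^2/2\le b$.

Suppose now that $u>b$, and let $w=u+b$. Then

$$\Phi\le\tfrac12(1+b-w)\,w+\mathbb E(w-2M)_+.$$

We have $2\bar M-w\ge(1-b_0)\bar M>0$, and

$$w^2(M-\bar M)^2-4\bar M(2\bar M-w)\,M(w-2M)=\big((4\bar M-w)M-w\bar M\big)^2\ge0.$$

Since $\mathbb E[(M-\bar M)^2/M]=\bar M(\bar M-1)$, it follows that

$$\mathbb E(w-2M)_+\le\frac{w^2(\bar M-1)}{4(2\bar M-w)}\le\frac{\xi w^2}2.$$

Thus $2\Phi\le(1+b)w-(1-\xi)w^2$, and it remains to maximize over $w$. □

*Proof of Theorem 4.2.* Write $K=K^*(C)\ge1$. If $y\in\mathcal F$, let $\mathcal Ay=y$. Otherwise we need a point common to the compact sets

$$\{v\in\mathcal F:\|v-g\|_{(c)}\le K\|y-g\|_\infty\},\qquad g\in\mathcal F.$$

By compactness, it suffices to treat finitely many functions $g_1,\dots,g_k$. For a continuous convex-concave function on a product of compact convex sets, the minimum and the maximum may be exchanged [14]. It is therefore enough to find, for each random element $g$ of $\{g_1,\dots,g_k\}$, a point $v$ in the convex hull of these functions such that

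$$\mathbb E\|v-g\|_{(c)}\le K\bar M,\qquad\text{where } M:=\|y-g\|_\infty>0,\quad \bar M:=\mathbb EM. \tag{4.3}$$

By scaling, we may assume that $\mathbb E[1/M]=1$. We choose $v=\mathbb E[g/M]$. At a state $x$, set $S=(y(x)-g(x))/M$ and $u=\mathbb ES$. Then $v(x)-g(x)=SM-u$. Let $\Phi(x)$ be the corresponding quantity of Lemma 4.3. Using (2.1) with $\theta=M-b$, we get

$$\mathbb E\|v-g\|_{(c)}\le\bar M-b+c\max_x\Phi(x). \tag{4.4}$$

*Case $c\le2+\sqrt2$.* Take $b=b_0\bar M$. If $b<1$, then

$$\frac{(1+b)^2}{8b}=1-\frac18\Big(1-\frac1{\bar M}\Big)\Big(\frac1{b_0}-b\Big)\le1-\xi.$$

So Lemma 4.3 gives $\Phi\le b$, whether or not $b<1$. The right-hand side of (4.4) is then at most $(1+(c-1)b_0)\bar M=K\bar M$.

*Case $2+\sqrt2\le c\le4$.* Take $b=4/c-1\in[0,b_0]$, so that $b\le(1+b)^2/8=2/c^2$. Since $1-\xi\ge1/\bar M$, we have $1/(1-\xi)\le1+\zeta(\bar M-1)$. The right-hand side of (4.4) is thus at most

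$$\bar M+1-\frac2c+\frac{2\zeta}c(\bar M-1)\le\Big(2-\frac2c\Big)\bar M=K\bar M,$$

where we used $2\zeta\le\sqrt2\le c-2$. □

## 5. The critical discount factor

**5.1. Main result.** We now compare (1.1) with a much larger family of algorithms.

DEFINITION 5.1. *Fix $\gamma$, $m$, $C$ and a triple $(X,\mu,\mathcal F)$. An MDP on $X$ with discount factor $\gamma$ is **admissible** if $C(\mu)\le C$ and $V^*\in\mathcal F$. A **scheme** is a deterministic rule that chooses $V_0\in\mathcal F$, and then chooses each $V_{n+1}\in\mathcal F$ as an arbitrary function of $\mathcal T^mV_0,\dots,\mathcal T^mV_n$.*

A scheme may depend on $\gamma$, $m$, $C$ and the triple. It sees each vector $\mathcal T^mV_n$ exactly and at all states. It has no other access to the MDP.

THEOREM 5.2. *Let $C\ge2$, $m\ge1$ and $0<\gamma<1$.*

*(a) Suppose that $\gamma^mK^*(C)<1$. For every triple, there is an operator $\mathcal A$ such that, on every admissible MDP and from every $V_0$, the iterates (1.1) satisfy*

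$$\|V^*-V^{\pi_n}\|_\infty\le\frac{2\gamma}{1-\gamma}\big(\gamma^mK^*(C)\big)^n\|V_0-V^*\|_\infty.$$

*For $C\ge8$ one may take $\mathcal A=\Pi_{C/4}$.*

*(b) Suppose that $\gamma^mK^*(C)>1$. There are a constant $\varepsilon_0=\varepsilon_0(\gamma,m,C)>0$ and triples with arbitrarily large $\dim\mathcal F$ with the following property. For every scheme, there is an admissible MDP with two actions and $|r|\le5$ on which*

$$\|V^*-V^{\pi_n}\|_{1,\mu}\ge\varepsilon_0\qquad\text{for all }n\le\varepsilon_0\dim\mathcal F.$$

*(c) In the setting of (b), for every map $\mathcal A:\mathbb R^N\to\mathcal F$ there is an admissible MDP on which $\mathcal A\mathcal T^m$ has a fixed point whose greedy policies all satisfy $\|V^*-V^\pi\|_{1,\mu}\ge\varepsilon_0$.*

For $m=1$, the critical discount factor is thus $1/K^*(C)$. For $\gamma$ close to $1$, the theorem is best read as a statement about depth. A dimension-free guarantee exists if $m>\ln K^*(C)/\ln(1/\gamma)$, and none exists if $m$ is smaller than this ratio.

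**5.2. MDPs with uninformative backups.** The lower bound takes $\mathcal F$ to be a hyperplane. This choice is suggested by Bohnenblust's constant $2-2/N$ for projections onto hyperplanes [2]. We combine it with a resisting oracle [11], and with rounding to a vertex of a polytope as in [1].

The function $\varphi(q)=q(1-2q)/(1-q)$ is concave on $[0,1/2]$. Its maximum is $3-2\sqrt2$, attained at $q=1-1/\sqrt2$. Comparing with (1.2), we find

$$K^*(C)=1+(c-1)\sup\big\{\varphi(q):0<q<\min(1/c,\,1/2)\big\}.$$

Assume that $\gamma^mK^*(C)>1$, so that $C>2$. Fix $q$ in the above range such that $k:=(c-1)\varphi(q)\in(0,1)$ satisfies $\gamma^m(1+k)>1$. Then fix $\epsilon\in(0,1/c)$ so small that

$$\gamma^m(1-c\epsilon)^m(1+k)\ge1+2m\epsilon. \tag{5.1}$$

Let $X$ consist of three blocks $X_+$, $X_-$, $X_0$, each with $L\ge4/\epsilon$ states. Let $\mu$ be uniform within each block, with

$$\mu(X_+)=\mu(X_-)=\alpha:=\frac{1/2-1/C}{1-q}\in(0,1/2).$$

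Let $\sigma$ equal $1$, $-1$, $0$ on $X_+$, $X_-$, $X_0$ respectively, and define

$$\mathcal F:=\{g:\mu[\sigma g]=0\},\qquad \bar h:=\frac{1+(1-2q)\sigma}2.$$

The space $\mathcal F$ contains the constants and has dimension $3L-1$. For $W\in\mathcal F$ we set

$$\ell(W):=C\mu\big[\bar h\,\mathbf 1_{X_-\cup X_0}W\big]=C\mu\big[(1-\bar h)\,\mathbf 1_{X_+\cup X_0}W\big]. \tag{5.2}$$

The two expressions agree because $\mu[\sigma W]=0$. The choice of $\alpha$ gives $\ell(1)=1$.

LEMMA 5.3. *Let $\mathcal W\subset\mathcal F$ be a subspace containing the constants, with $\dim\mathcal W\le\epsilon L$. There is an admissible MDP with two actions and $|r|\le5$ such that, for every $W\in\mathcal W$,*

$$\mathcal T^mW=\bar h+\gamma^m\ell(W), \tag{5.3}$$

*and every policy $\pi$ greedy w.r.t. $W$ satisfies $\|V^*-V^\pi\|_{1,\mu}\ge\epsilon$.*

The point is that the right-hand side of (5.3) does not depend on $\mathcal W$. It can be given to the scheme before the MDP is chosen.

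*Proof of Lemma 5.3.* Consider the polytope of vectors $h\in[0,1]^X$ such that $\mu[(h-\bar h)\mathbf 1_BW]=0$ for each block $B$ and each $W\in\mathcal W$. It contains $\bar h$. Let $h$ be one of its vertices. Each block carries at most $\dim\mathcal W$ independent equations, so at most $\epsilon L$ of the components of $h$ in that block lie in $(0,1)$. Hence $\mu[h(1-h)]\le\epsilon/4$.

Define the measures

$$\nu_1(x):=C\mu(x)h(x)\mathbf 1_{X_-\cup X_0}(x),\qquad \nu_0(x):=C\mu(x)(1-h(x))\mathbf 1_{X_+\cup X_0}(x),$$

and let $D:=\nu_1-\nu_0$. By (5.2), $\nu_0W=\nu_1W=\ell(W)$ for $W\in\mathcal W$. In particular $\nu_0$ and $\nu_1$ are probability measures, and both are at most $C\mu$. Since $h$ and $\bar h$ have the same block averages, $D\sigma=-2Cq\alpha$. Therefore

$$D\bar h=-k,\qquad \rho:=Dh=1-\nu_1(1-h)-\nu_0h\in[1-c\epsilon,\,1]. \tag{5.4}$$

*The MDP.* Let $U:=\bar h-h+\beta$, which belongs to $\mathcal F$. The constants $\beta\in\mathbb R$ and $\delta\ge0$ will be chosen below. For the actions $a\in\{0,1\}$, set

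$$P(x,a,\cdot):=\nu_0+a\,h(x)D,\qquad r(x,a):=U(x)-\gamma\sum_yP(x,a,y)U(y)-a\,\delta h(x).$$

Each transition probability is a mixture of $\nu_0$ and $\nu_1$, so $C(\mu)\le C$. For every $z\in\mathbb R^N$,

$$\mathcal T(U+z)=U+\gamma\,\nu_0z+(\gamma Dz-\delta)_+\,h. \tag{5.5}$$

Taking $z=0$ shows that $V^*=U$. The MDP is thus admissible.

*The backups.* Let $W\in\mathcal W$. By (5.4), $D(W-U)=\rho+k$. By (5.5) and induction, $\mathcal T^jW=U+\theta_jh+\kappa_j$ for $j\ge1$, where

$$\begin{aligned}\theta_1&=\big(\gamma(\rho+k)-\delta\big)_+, & \theta_{j+1}&=(\gamma\rho\,\theta_j-\delta)_+,\\ \kappa_1&=\gamma\big(\ell(W)-\beta-\nu_0(\bar h-h)\big), & \kappa_{j+1}&=\gamma(\kappa_j+\theta_j\,\nu_0h).\end{aligned}$$

The numbers $\theta_j$ depend neither on $W$ nor on $\beta$. As a function of $\delta$, $\theta_m$ is $m$-Lipschitz and vanishes at $\delta=2$. At $\delta=0$ it equals $\gamma^m\rho^{m-1}(\rho+k)$, which is at least $1+2m\epsilon$ by (5.1) and (5.4). We can therefore choose $\delta\in[2\epsilon,2]$ with $\theta_m=1$.

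With this choice, the vector $h$ cancels from the backup:

$$\mathcal T^mW=\bar h+\gamma^m\ell(W)+(1-\gamma^m)\beta+\kappa,$$

where the constant $\kappa$ depends neither on $W$ nor on $\beta$. Setting $\beta=-\kappa/(1-\gamma^m)$ gives (5.3).

*The rewards.* Since $\mathcal T^m0=\bar h$, we have $\|U\|_\infty\le1+\gamma^m\|U\|_\infty$. As $\beta=\mu U$, this gives $(1-\gamma)|\beta|\le1$. Thus $|r|\le2\|\bar h-h\|_\infty+(1-\gamma)|\beta|+\delta\le5$.

*The greedy policies.* We have $\theta_1\ge\theta_m=1$, so $\gamma D(W-U)-\delta\ge1$. A policy $\pi$ greedy w.r.t. $W$ therefore takes action $1$ wherever $h>0$. Hence

$$V^*-V^\pi=(I-\gamma P^\pi)^{-1}\delta h\ge\delta h.$$

Since $\mu h=\mu\bar h=1/2$, the loss is at least $\delta/2\ge\epsilon$. □

*Proof of Theorem 5.2.* Part (a) follows from (2.5) and Theorems 4.1 and 4.2.

For (b), let $n=\lfloor\epsilon L/2\rfloor$. Run the scheme, answering each $V_j$ by $\bar h+\gamma^m\ell(V_j)$, until it has produced $V_0,\dots,V_n$. These vectors and the constants span a space $\mathcal W$ of dimension at most $n+2\le\epsilon L$. On the MDP of Lemma 5.3 all the answers were exact, so the scheme produces the same vectors on that MDP. All their greedy policies have loss at least $\epsilon$. As $\dim\mathcal F<3L$, we may take $\varepsilon_0=\epsilon/6$.

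For (c), let $V=\mathcal A\bar h$, and apply Lemma 5.3 to the span of $1$ and $V$. Add a constant to all rewards so that $\mathcal T^mV=\bar h$. This preserves admissibility, greedy policies and losses, and it gives $\mathcal A\mathcal T^mV=V$. □

The codimension of $\mathcal F$ plays no role in this result. We may split every state into many copies and take the functions of $\mathcal F$ to be constant on the copies. This makes $N$ arbitrarily larger than $\dim\mathcal F$.

**What if the scheme is randomized?** Sampling-based algorithms are randomized and know the backups only approximately. In this setting, with bounded iterates, the same construction gives an exponential lower bound. Take $q$ rational, and take $L$ such that $qL$ and $L/2$ are integers.

PROPOSITION 5.4. *Suppose that $\gamma^mK^*(C)>1$, and let $0<\tau<1/2$. On the above triple, consider a randomized scheme whose iterates satisfy $\|V_j\|_\infty\le V_{\max}$, and answer each $V_j$ by $\bar h+\gamma^m\ell(V_j)$. For every $n$, there is an admissible MDP with $|r|\le5$ on which the following holds with probability at least*

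$$1-8(n+1)\exp\big(-qL\tau^2/(2V_{\max}^2)\big).$$

*For all $j\le n$, the answer to $V_j$ is within $\tau$ of $\mathcal T^mV_j$ in $L_\infty$-norm, and $\|V^*-V^{\pi_j}\|_{1,\mu}\ge\epsilon$.*

*Proof of Proposition 5.4.* In the proof of Lemma 5.3, let $\mathcal W$ be the space of constants. Draw $h$ uniformly among the vectors of $\{0,1\}^X$ that have the same block averages as $\bar h$. The iterates are independent of $h$.

Fix $W\in\mathcal F$ with $\|W\|_\infty\le V_{\max}$. Each of $\nu_0W$ and $\nu_1W$ has mean $\ell(W)$. Each is also a convex combination of two averages of at least $qL$ values of $W$ drawn without replacement. By Hoeffding's inequality [6], such an average deviates from its mean by more than $\tau$ with probability at most $2\exp(-qL\tau^2/(2V_{\max}^2))$.

Suppose that none of the four averages does so. Then $\mathcal TW$ is within $\tau$ of the backup of the constant $\ell(W)$. By (5.3), $\mathcal T^mW$ is within $\tau$ of $\bar h+\gamma^m\ell(W)$. Also $\gamma D(W-U)-\delta\ge1-2\tau>0$, so the greedy policies are the same as in Lemma 5.3. We conclude by a union bound over $j\le n$ and by averaging over $h$. □

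## 6. Comparison with the other exponents

A four-state example shows that $C/4$ is the only optimal exponent in $(1,\infty)$. We take $m=1$.

PROPOSITION 6.1. *Let $C\ge8$ and $1<p<\infty$ with $p\ne C/4$. There are a discount factor $\gamma<1/K^*(C)$, a triple with four states and $\dim\mathcal F=2$, and an admissible MDP on which AVI with $\Pi_p$ diverges from some $V_0\in\mathcal F$. All its greedy policies are suboptimal.*

*Proof of Proposition 6.1.* Let $k_p>1$ solve

$$k_p(k_p-1)^{p-1}=(c-1)\,\frac1p\Big(1-\frac1p\Big)^{p-1}. \tag{6.1}$$

On $[0,1]$, the function $s(1-s)^{p-1}$ has its unique maximum at $s=1/p$, and $1/p\ne2/c$. The right-hand side of (6.1) therefore exceeds $(2-2/c)(1-2/c)^{p-1}$. Hence $k_p>2-2/c=K^*(C)$, and we can choose $\gamma$ with $1/k_p<\gamma<1/K^*(C)$.

Let $X=\{\pm1,\pm2\}$, with $\mu(\pm1)=1/C$ and $\mu(\pm2)=1/2-1/C$, and let $\sigma(x)=\operatorname{sgn}x$. Let $\mathcal F$ be spanned by $1$ and by the function $\phi$ with $\phi(\pm1)=\pm k_p$ and $\phi(\pm2)=\pm1/p$. By symmetry and (6.1), condition (1.3) gives $\Pi_p\sigma=\phi$.

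From every state one may move to state $-1$ with reward $0$. From the positive states one may instead move to state $1$ with reward $-1$. Then $C(\mu)=C$ and $V^*=0$. Up to additive constants, $\mathcal T(\theta\phi)=(\gamma k_p\theta-1/2)_+\,\sigma$. The coefficient of $\phi$ in $V_n$ thus satisfies

$$\theta_{n+1}=(\gamma k_p\theta_n-1/2)_+.$$

For large $\theta_0$ it increases to infinity, and every greedy policy takes the costly action in the positive states. □

The example works for any $C>2$ once $\gamma k_p>1$. For $p=2$, equation (6.1) gives $k_2=(1+\sqrt{C/2})/2=K_2$, so Theorem 4.1 is sharp for least squares as well. Table 6.1 compares the resulting thresholds.

| $C$ | threshold for least squares | threshold over all schemes | attained by | least depth $m$ for $\gamma=0.99$ |
|---|---|---|---|---|
| 2 | 1 | 1 | $p=2$ | 1 |
| 4 | 0.828 | 0.854 | Theorem 4.2 | 16 |
| 8 | 0.667 | 0.667 | $p=2$ | 41 |
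| 32 | 0.400 | 0.533 | $p=8$ | 63 |
| 128 | 0.222 | 0.508 | $p=32$ | 68 |

TABLE 6.1. *Critical discount factors for $m=1$, and the least depth that allows a dimension-free guarantee when $\gamma=0.99$.*

The optimal replacement problem studied in [9] has $\gamma=0.6$ and $C(\mu)\simeq6$. For a finite MDP with these parameters, the elementary constants $2$ and $\sqrt3$ of Section 2 give no guarantee. Theorem 4.1 applies to least squares with $\lambda\simeq0.82$, whatever the features, provided their span contains the constants.

## 7. Conclusion

When one knows only that $V^*\in\mathcal F$ and $C(\mu)\le C$, the possibility of dimension-free value iteration within $\mathcal F$ is decided by the number $\gamma^mK^*(C)$. Below $1$, a fixed operator succeeds, and for $C\ge8$ it is $L_p$ regression with $p=C/4$. Above $1$, memory and computation do not help. One must then deepen the backups, leave $\mathcal F$, or use further information about the MDP.

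Three questions remain open. We have not treated the boundary case $\gamma^mK^*(C)=1$. We do not know whether memory improves the rate below the threshold. Finally, for $2<C<8$ our optimal operator comes from a minimax argument, and it would be useful to have one that is as easy to compute as a regression.
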